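# Detection Limits for Regional Inconsistency of Restricted Mean Survival Time Effects in Trials with Many Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment effects in a multi-regional clinical trial can differ because the regions differ intrinsically or because they recruit different patients. We study how small an intrinsic difference can be detected when recruitment is not modeled. There are $N$ randomized patients, $M\le N$ regions of comparable size, and $p$ covariates whose distributions overlap across regions. The conditional difference in restricted mean survival time is a common $\beta$-Hölder function plus regional modifiers of fixed dimension. The censoring law is known or, if $M\le N/\log^2N$, may be unknown and depend only on region and arm. With $s=\beta/p$, we prove that no test reliably detects root-mean-square differences of smaller order than
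$$
\max\Big\{\frac{M^{1/4}}{\sqrt N},\ \ N^{-\frac{2s}{1+2s}},\ \ \min\Big[\Big(\frac M{N^2}\Big)^{s},\ \Big(\frac{\sqrt M}{N^2}\Big)^{\frac s{1+2s}}\Big]\Big\}.
$$
When the pooled covariate distribution is known, we attain this bound for every $\beta$, apart from a logarithm at $s=1/4$. When it is unknown, we attain the bound for $s\ge1/2$, and up to logarithms for $\beta\le1$. The test learns from close pairs of patients which regional contrasts recruitment can distort. Over a range of $M$ it is polynomially more sensitive than any test whose error rates are guaranteed conditionally on the enrolled covariates and regions.

## 1 Introduction

### 1.1 Consistency in Multi-Regional Clinical Trials

A multi-regional clinical trial (MRCT) serves several regulators at once. Each must decide whether the pooled result applies to its own patients. Regional effects are therefore compared, usually by a Wald statistic of the type studied by Cochran (1954). With $M$ regions of similar size and identical case mix, the smallest detectable root-mean-square difference has order $M^{1/4}/\sqrt N$ (Ingster and Suslina, 2003).

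### 1.2 Separating Essential from Inessential Traits

Case mix is rarely identical. Hua, Hong and Wang (2024) distinguish *essential* traits, which belong to a region, from *inessential* traits, which reflect whom it enrolled. They weight each region to a common target population and compare the resulting differences in restricted mean survival time (RMST). Their theory keeps $M$ fixed and rests on correct sampling or outcome models. For calibration weights it assumes a log-linear sampling score. They leave open both a weaker assumption and the analysis of power and sample size.

These open points lead to one question. If recruitment is unrestricted apart from overlap, how large must an essential difference be before it can be told apart from an inessential one?

### 1.3 Motivating Example: PLATO Trial

PLATO randomized 18,624 patients in 43 countries to ticagrelor or clopidogrel (Wallentin et al., 2009). The estimated effect in the United States had the opposite sign to that elsewhere. Hua et al. (2024) reanalyzed the trial with two and with four regions. With four regions, their augmented estimator gave a consistency p-value of 0.74 under sampling weights and 0.05 under calibration weights. The conclusion thus depended on how recruitment was handled. A comparison of countries or centres would leave far fewer patients for each recruitment model.

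### 1.4 Objectives

Several recent methods compare covariate-adjusted effects across regions or sites (Armendariz and Huber, 2026; Qing, Ren, Xu and Yu, 2026; Qing, Ma and Zhou, 2026). Nonparametric analysis of covariance treats a fixed number of groups (Dette and Neumeyer, 2001). Minimax conditional independence tests allow many categories, but they use total variation separation and need a discrete covariate or smooth conditional distributions (Canonne et al., 2018; Neykov et al., 2021).

The closest theory concerns scalar parameters. The higher-order methods and lower bounds of Robins et al. (2008, 2009) give the rate $N^{-2s/(1+2s)}$ when the propensity smoothness in their formula is set to zero. That rate is not new here. Kennedy et al. (2024) and Hou and Li (2026) treat a conditional effect at a point, and Aronow and Lopatto (2026) treat a residual variance.

We determine the joint dependence on $M$, $N$ and $s$ under Assumptions 1 to 4, in the three settings of Section 2.3 and up to the logarithms stated in Theorem 1. The answer is not the larger of the two known rates. For $s<1/4$ there are two further phases, because recruitment patterns too fine to be learned can conceal regional differences. Even attaining the larger of the two known rates requires, over a range of $M$, a test that uses the randomness of recruitment.

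Section 2 gives the setup, and Section 3 introduces pair weights. Section 4 constructs the test and states the theorems. Section 5 draws the consequences for trial design, and Section 6 discusses limitations. The proofs are in Web Appendices A to D.

## 2 Basic Setup

### 2.1 Notations and MRCT Data Structure

We observe $N$ independent copies of $(X,R,Z,U,\delta)$. Here $X\in[0,1]^p$ holds the baseline covariates, $R\in\{1,\dots,M\}$ is the region, and $Z\in\{0,1\}$ is the treatment. We take $2\le M\le N$. The event time is $T=T(Z)$ and the censoring time is $T^c$. As usual, $U=T\wedge T^c$ and $\delta=I[T\le T^c]$. The pooled distribution of $X$ is $F$.

Fix a truncation time $t^*$ and constants $\kappa\ge4$, $\beta>0$ and $B>0$, and put $s=\beta/p$. Fix bounded functions $g=(g_1,\dots,g_L)^\top$, orthonormal under Lebesgue measure, with $g_1=1$. The symbol $\lesssim$ and the generic constants $c,C$ depend only on $p,t^*,\kappa,\beta,B,g$, unless stated otherwise. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ for the norm of $L^2(F)$.

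### 2.2 Restricted Mean Survival Time

The conditional RMST difference in Region $r$ is
$$\Delta_r(x)=E\{T(1)\wedge t^*-T(0)\wedge t^*\mid X=x,R=r\}.$$
Let $\pi_r$ be the allocation probability and $G(t\mid X,R,Z)=P(T^c\ge t\mid X,R,Z)$. We use the inverse-weighted outcome
$$Y=\Big(\frac Z{\pi_R}-\frac{1-Z}{1-\pi_R}\Big)\int_0^{t^*}\frac{I[U\ge t]}{G(t\mid X,R,Z)}\,dt.\tag{2.1}$$
Under the assumptions below, $Y$ is bounded and $E(Y\mid X,R)=\Delta_R(X)$.

### 2.3 Estimands and Assumptions

**Assumption 1 (Randomization).** $P\{Z=1\mid X,R,T(0),T(1)\}=\pi_R$, where the $\pi_r\in[1/\kappa,1-1/\kappa]$ are known.

**Assumption 2 (Censoring).** A specified one of the following holds.

(i) $T$ and $T^c$ are independent given $(X,R,Z)$, and $G$ is known with $G(t^*\mid\cdot)\ge1/\kappa$.

(ii) $T^c$ is independent of $(T,X)$ given $(R,Z)$. Its unknown conditional law has no atom in $[0,t^*]$. Also $P(U\ge t^*\mid R,Z)\ge1/\kappa$ and $M\le N/\log^2N$.

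**Assumption 3 (Overlap).** The density of $F$ and the functions $M\,P(R=r\mid X=x)$ take values in $[1/\kappa,\kappa]$.

**Assumption 4 (Common effect and regional modifiers).**
$$\Delta_r(x)=b(x)+\theta_r^\top g(x),\qquad \textstyle\sum_r\theta_r=0.$$
The derivatives of $b$ of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $B$. Those of the highest order are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $B$.

Recruitment probabilities need not be continuous, and no smoothness or similarity across regions is required of control survival. Assumption 4 adds a nonparametric common term to the identity-link effect model of Hua et al. (2024).

Our estimand is the *essential heterogeneity* $\tau\ge0$, defined by
$$\tau^2=\frac1M\sum_r\int\{\Delta_r(x)-b(x)\}^2dx=\frac1M\sum_r|\theta_r|^2.$$
It is zero exactly when the standardized effects $\int\Delta_r\,dF^*$ agree for every target $F^*$. For $L=1$, it is their standard deviation under any target.

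We consider three settings:

- **(a)** $F$ is known, and $\beta$ is arbitrary.
- **(b)** $F$ is unknown, and $\beta\ge p/2$.
- **(c)** $F$ is unknown, and $\beta\le1$.

The regional covariate distributions are unknown in all three. Define
$$\rho_1=\frac{M^{1/4}}{\sqrt N},\quad\rho_2=N^{-\frac{2s}{1+2s}},\quad\rho_3=\Big(\frac M{N^2}\Big)^s,\quad\rho_4=\Big(\frac{\sqrt M}{N^2}\Big)^{\frac s{1+2s}},$$
$$\rho=\max\{\rho_1,\ \rho_2,\ \min(\rho_3,\rho_4)\}.\tag{2.2}$$

## 3 Pair Weighting Methods in MRCT

Form five disjoint folds whose sizes are independent Poisson variables with mean $n=N/10$. One is a training fold, two are outcome folds, and two are censoring folds. If the sizes sum to more than $N$, set the test statistic to zero.

Under Assumption 2(ii), each outcome fold uses its own censoring fold to replace $1/G$ in (2.1) by
$$\hat\Omega_{rz}(t)=\prod_{u\le t}\{1+dN^c_{rz}(u)/\mathcal Y_{rz}(u)\}.\tag{3.1}$$
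Here $N^c_{rz}$ counts censorings and $\mathcal Y_{rz}$ counts patients at risk in Region $r$ and arm $z$.

### 3.1 The Pair Weights

Let $\phi(r,x)$ be the vector whose $r'$th block is $\sqrt M\{I[r'=r]-1/M\}g(x)$. Let $\vartheta=(\theta_1,\dots,\theta_M)/\sqrt M$. Both lie in the space of vectors whose blocks sum to zero. We identify this space isometrically with $\mathbb R^D$, where $D=(M-1)L$. Then
$$|\vartheta|=\tau,\qquad\Delta_r(x)=b(x)+\vartheta^\top\phi(r,x).$$
Write $\phi_i=\phi(R_i,X_i)$ and $\bar\phi(x)=E\{\phi(R,X)\mid X=x\}$.

Call $k$ *admissible* if it is a power of $2^p$ and $k\ge N$. Let $k_0$ be the smallest admissible value. Partition $[0,1]^p$ into $k$ equal cubes. Let $\Pi_k$ be the $L^2(F)$ projection onto functions that are polynomials of degree less than $\beta$ on each cube.

In setting (a), let $K_k$ be the kernel of $\Pi_k$ and let $w_k=1$. In setting (c), let $K_k(x,x')=k\,I[x,x'\text{ share a cube}]$ and let $w_k(x)=kF(\text{cube of }x)$. In both settings $K_k$ is known, symmetric, zero across cubes, and bounded by $Ck$. Moreover,
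$$\int K_k(x,x')h(x')\,dF(x')=w_k(x)\,\Pi_kh(x),\tag{3.2}$$
where $w_k\in[1/\kappa,\kappa]$ is constant on cubes.

On an outcome fold and on the training fold, respectively, compute
$$S_k=\frac1{n^2}\sum_{i\ne i'}K_k(X_i,X_{i'})\,\phi_i(Y_i-Y_{i'}),\qquad\hat\Gamma_k=\frac1{n^2}\sum_{i\ne i'}K_k(X_i,X_{i'})\,\phi_i(\phi_i-\phi_{i'})^\top.$$
These are second-order statistics of the type used by Robins et al. (2008). The matrix $\hat\Gamma_k$ is symmetric. A larger $k$ reduces the bias to order $k^{-s}$ but leaves only about $N^2/k$ pairs.

### 3.2 The Recruitment Matrix

The matrix
$$A_k=\int w_k\,(\Pi_k\bar\phi)(\Pi_k\bar\phi)^\top dF$$
records how strongly each regional contrast is associated with the covariates at resolution $k$. Its trace is bounded uniformly in $M$. Recruitment can therefore distort only a few orthogonal contrasts strongly.

We estimate $A_k$ on the training fold by truncated sums, in the spirit of Catoni (2012). Take a $1/4$-net $\mathcal N$ of the unit sphere with at most $9^D$ points. For a cube $\mathcal C$ and $v\in\mathcal N$, let
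$$q_{\mathcal C}(v)=n^{-2}\sum_{i\ne i'\text{ in }\mathcal C}K_k(X_i,X_{i'})(v^\top\phi_i)(v^\top\phi_{i'}).$$
Truncate each $q_{\mathcal C}(v)$ to $[-\omega,\omega]$, where $\omega=\sqrt{k/D}/N$, and sum over cubes to get $\hat q(v)$. Let $\hat A_k$ be a symmetric matrix minimizing $\max_{v\in\mathcal N}|v^\top Av-\hat q(v)|$.

## 4 Tests for Essential Regional Heterogeneity

We compute a vector $V$ from each outcome fold. Let $\epsilon\in(0,1)$ be a small constant, and put
$$k_*=\min\{N^{2/(1+2s)},\ N^2/M\}.$$

### 4.1 Single-Scale Statistic

In settings (a) and (c), suppose that $\rho_4\le\rho_3$ or $k_0>\epsilon^2k_*$. Then take $V=S_k$, with the smallest admissible $k\ge(N^2/\sqrt M)^{1/(1+2s)}$.

In setting (b), regress $Y$ on polynomials of degree less than $\beta$ by least squares within each of the $k_0$ cubes. Take $V=n^{-1}\sum_i\phi_i\tilde Y_i$, where the $\tilde Y_i$ are the residuals.

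### 4.2 Multi-Scale Statistic

In the remaining cases $\rho_3<\rho_4$ and $k_0\le\epsilon^2k_*$, which forces $s<1/2$. Let $k_0<\dots<k_J$ be the admissible values not exceeding $\epsilon^2k_*$. We abbreviate the subscript $k_j$ to $j$. Let $\mathcal E_j$ be the span of the leading
$$d_j=\min\{D,\lceil k_J/(\epsilon k_j)\rceil\}$$
eigenvectors of $\hat A_j$.

In setting (a), put $V_j=S_j$, and let $P_j$ be the orthogonal projection onto $\mathcal E_j$.

In setting (c), let $H_j$ invert $\hat\Gamma_j$ on its eigenspaces with eigenvalue at least $\kappa^{-3}/2$ in absolute value, and vanish on the others. Put $V_j=H_jS_j$. Let $P_j$ be the orthogonal projection onto the span of all $H_i\mathcal E_l$ with $i\in\{j-1,j\}$ and $j\le l\le J$.

In both settings, take
$$V=V_0+\sum_{j=1}^JP_j(V_j-V_{j-1}).\tag{4.1}$$
The telescoping resembles multilevel Monte Carlo (Giles, 2008). Here the scarce close pairs are used only for the contrasts that recruitment can distort.

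### 4.3 Regional Consistency Test

Let $V$ and $V'$ come from the two outcome folds, and set $\hat\tau=\{\max(V^\top V',0)\}^{1/2}$. Let $\ell=1$ in settings (a) and (b), and $\ell=\log N$ in setting (c). If $s=1/4$, multiply $\ell$ by $\log N$.

**Theorem 1.** *Suppose Assumptions 1 to 4 hold in one of the settings (a), (b), (c). For every $\alpha\in(0,1)$ there are $\epsilon,c_1,C_1>0$, depending only on $\alpha$ and the fixed constants, such that for every law in the model*
$$P\big(c_1\tau-C_1\ell\rho\ \le\ \hat\tau\ \le\ C_1\tau+C_1\ell\rho\big)\ge1-\alpha.$$
*Hence the test that rejects when $\hat\tau>C_1\ell\rho$ has level $\alpha$ under $\tau=0$. It has power at least $1-\alpha$ whenever $\tau\ge3C_1\ell\rho/c_1$.*

Computing $\hat A_k$ is expensive for large $M$. Web Appendix B.6 replaces it with a plain sum over pairs, at the cost of a further power of $\log N$.

### 4.4 Limits of Detection

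**Theorem 2.** *Consider the model of Assumptions 1 to 4, for any $\beta>0$, with $F$ known to be uniform. For every $\alpha\in(0,1)$ there is $c_2>0$, depending only on $\alpha$ and the fixed constants, such that every test satisfies*
$$\sup_{\tau=0}P(\text{reject})+\sup_{\tau\ge c_2\rho}P(\text{accept})\ge1-\alpha.$$
*This remains true if the regional modifiers are restricted to constant shifts.*

Thus $\rho$ is the minimax detection boundary in the settings of Theorem 1, up to the factor $\ell$.

Balancing and matching methods are often justified by bounding the worst bias for the covariates actually observed (Armstrong and Kolesár, 2021). The next theorem limits what such conditional guarantees can achieve.

**Theorem 3.** *In the model of Theorem 2, let $M$ be even, and let $R$ be uniform and independent of $X$. Write $\mathcal D=(X_i,R_i)_{i\le N}$. For every $\alpha\in(0,1)$ there is $c_3>0$, depending only on $\alpha$ and the fixed constants, such that with probability at least $1-\alpha$ over $\mathcal D$, every test satisfies*
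$$\sup_{\tau=0}P(\text{reject}\mid\mathcal D)+\sup_{\tau\ge c_3\rho_4}P(\text{accept}\mid\mathcal D)\ge1-\alpha.$$

If $M\asymp N^\gamma$ with $0<\gamma<\min\{8s/(1+4s),\,2-4s\}$, then $\rho_4/\rho$ grows as a power of $N$. For fixed $M$ we have $\rho_4\lesssim\rho$, so this gap appears only with many regions.

## 5 Implications for Trial Design

This section refers to the settings of Theorem 1 and omits the factor $\ell$.

**Table 1.** Phases of the detection boundary (2.2).

| Smoothness | Number of regions | Boundary |
|---|---|---|
| $s\ge1/2$ | all | $\rho_1$ |
| $1/4\le s<1/2$ | $M\le N^{(2-4s)/(1+2s)}$ | $\rho_2$ |
| $1/4\le s<1/2$ | $M\ge N^{(2-4s)/(1+2s)}$ | $\rho_1$ |
| $s<1/4$ | $M\le N^{4s/(1+2s)}$ | $\rho_2$ |
| $s<1/4$ | $N^{4s/(1+2s)}\le M\le N^{8s/(1+4s)}$ | $\rho_3$ |
| $s<1/4$ | $M\ge N^{8s/(1+4s)}$ | $\rho_4$ |

With a fixed number of regions, the identical-case-mix rate $\rho_1$ requires $\beta\ge p/2$. With sufficiently many regions, $\beta>p/4$ is enough. In the $\rho_2$ phases, spreading the same number of patients over polynomially many regions does not change the order of the boundary.

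Solving $\rho\le\tau$ gives the order of the sample size needed to detect heterogeneity $\tau$, subject to the restrictions on $M$ in Section 2:
$$N\asymp\frac{\sqrt M}{\tau^2}+\tau^{-p/(2\beta)}\max\Big\{\frac1\tau,\ \min\Big(\sqrt M,\frac{M^{1/4}}\tau\Big)\Big\}.\tag{5.1}$$
Consider a Lipschitz effect in eight covariates, which setting (c) covers. The order is $\tau^{-5}$ up to $M=\tau^{-2}$, then $\sqrt M\tau^{-4}$ up to $M=\tau^{-4}$, and $M^{1/4}\tau^{-5}$ beyond that.

The same boundary governs claims of equivalence. By Theorem 1, $(\hat\tau+C_1\ell\rho)/c_1$ is an upper confidence bound for $\tau$, and it has order $\ell\rho$ when $\tau=0$. By Theorem 2, no valid procedure can reliably certify a margin of smaller order than $\rho$.

## 6 Discussion

We have characterized when essential and inessential differences can be separated without a sampling score model. The term $\rho_3$ has a simple interpretation. At resolution $k=N^2/M$ there is about one close pair per region. Finer recruitment patterns cannot be learned, and they can mask differences of size $k^{-s}$. This threshold is analogous to the one for bipartite block models (Florescu and Perkins, 2016).

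Several questions remain. For unknown $F$ and $1<\beta<p/2$, Theorem 2 applies but we have no matching upper bound in general. The results of Aronow and Lopatto (2026) and Hou and Li (2026) suggest that the boundary may be larger there. We have not determined whether the logarithms in Theorem 1 are necessary. Very unequal region sizes, nonparametric regional modifiers and unknown covariate-dependent censoring are outside our model. So are post-randomization variables, such as maintenance aspirin dose in PLATO. Finally, our critical value depends on $\beta$, $B$ and $\kappa$ and is conservative. Routine use would need sharper calibration and numerical study.

# Supplementary Materials

Web Appendix A gives moment bounds. Web Appendix B proves Theorem 1 for known censoring, and Web Appendix C extends it to estimated censoring. Web Appendix D proves Theorems 2 and 3.

The fold sizes sum to more than $N$ with probability at most $e^{-cN}$. Off this event, the folds can be coupled with independent Poisson processes, and we treat them as such. For bounded $N$, Theorem 1 follows by enlarging $C_1$, since $\tau\le t^*$.

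## Web Appendix A: Properties of the Pair Statistics

For a unit contrast $v=(v_1,\dots,v_M)$ we have $v^\top\phi(r,x)=\sqrt M\,v_r^\top g(x)$. Assumption 3 and $\sum_rv_r=0$ give
$$\kappa^{-1}\sum_r\{v_r^\top g(x)\}^2\le\operatorname{Var}(v^\top\phi\mid X=x)\le E\{(v^\top\phi)^2\mid X=x\}\le\kappa\sum_r\{v_r^\top g(x)\}^2.$$
For the first inequality, write the variance as a minimum over centering constants. It follows that
$$E\{(v^\top\phi)^2\mid X\}\lesssim1,\quad|\bar\phi|\lesssim1,\quad|\phi|^2\lesssim M,\quad E\operatorname{Var}(v^\top\phi\mid X)\ge\kappa^{-2}.\tag{A.1}$$
Taylor's theorem gives $\|(I-\Pi_k)b\|_2\lesssim k^{-s}$.

**Lemma 1.** *In setting (a) or (c), let $k$ be admissible, $\Gamma_k=E\hat\Gamma_k$, and $\eta_k=\sqrt{Mk}/N$. For every fixed unit vector $v$:*

1. *$\operatorname{tr}A_k\lesssim1$ and $\kappa^{-3}I\preceq\Gamma_k\preceq CI$.*
2. *$ES_k=\Gamma_k\vartheta+u_k$, where $u_k=\int w_k\bar\phi\,(I-\Pi_k)b\,dF$ and $|u_k|\lesssim k^{-s}$.*
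3. *$\operatorname{Var}(v^\top S_k)\lesssim k/N^2$ and $E|(\hat\Gamma_k-\Gamma_k)v|\lesssim\eta_k$.*
4. *$E\|\hat A_k-A_k\|\lesssim\eta_k$.*

**Proof.** In a Poisson fold, the expected sum over ordered pairs is $n^2$ times the expectation for two independent patients. By (3.2), $\Gamma_k=E(w_k\phi\phi^\top)-A_k$, and the formula for $ES_k$ follows in the same way. Projection contracts the $L^2(F)$ norm on each cube. Hence $\operatorname{tr}A_k\le\kappa\int|\bar\phi|^2dF$ and
$$v^\top\Gamma_kv\ge E\{w_k\operatorname{Var}(v^\top\phi\mid X)\}.$$
Parts 1 and 2 now follow from (A.1).

Let $h_{ii'}$ be a scalar or vector function of two patients with $E(|h_{ii'}|^2\mid X_i,X_{i'})\le\nu^2$. The count $n_{\mathcal C}$ in a cube is Poisson with mean at most $\kappa n/k\le\kappa$. Therefore $E\{n_{\mathcal C}^2(n_{\mathcal C}-1)^2\}\lesssim(n/k)^2$. Minkowski's inequality, conditionally on the covariates, gives
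$$\sum_{\mathcal C}E\Big|n^{-2}\sum_{i\ne i'\text{ in }\mathcal C}K_k(X_i,X_{i'})h_{ii'}\Big|^2\lesssim k\cdot\frac{k^2\nu^2}{n^4}\cdot\frac{n^2}{k^2}\lesssim\frac{\nu^2k}{N^2}.\tag{A.2}$$
Different cubes are independent. Part 3 follows from (A.2), with $\nu^2\lesssim1$ for $v^\top S_k$ and $\nu^2\lesssim M$ for $\hat\Gamma_kv$.

For part 4, we have $\sum_{\mathcal C}Eq_{\mathcal C}(v)=v^\top A_kv$, and (A.2) gives $\sum_{\mathcal C}Eq_{\mathcal C}(v)^2\lesssim D\omega^2$. Truncation thus changes the total mean by at most $CD\omega$. The centered truncated terms are bounded by $2\omega$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$E\exp[\pm\{\hat q(v)-E\hat q(v)\}/(2\omega)]\le e^{CD}.$$
Summing over the net and applying Jensen's inequality yields
$$E\max_{v\in\mathcal N}|\hat q(v)-v^\top A_kv|\lesssim D\omega\lesssim\eta_k.$$
By the definition of $\hat A_k$, the quantity $\max_{\mathcal N}|v^\top(\hat A_k-A_k)v|$ is at most twice this maximum. The norm of a symmetric matrix is at most twice its largest absolute quadratic form on a $1/4$-net. ∎

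## Web Appendix B: Proof of Theorem 1 for Known Censoring

Constants in $\lesssim$ do not depend on $\epsilon$. We write $C_\epsilon$ for constants that do.

### B.1 Reduction to the Mean

Condition on the training fold. Then $V$ and $V'$ are independent, with a common mean $m$ and covariance $\Sigma$. Put $\sigma(V)=(\operatorname{tr}\Sigma^2)^{1/4}$. This is the Schatten 4-norm of the map $v\mapsto v^\top(V-m)$ into $L^2$, so it obeys the triangle inequality. If $V$ lies in a fixed subspace of dimension $d$, then $\sigma(V)\le d^{1/4}\|\Sigma\|^{1/2}$.

Writing $\sigma=\sigma(V)$, we have $E(V^\top V')=|m|^2$ and
$$\operatorname{Var}(V^\top V')=2m^\top\Sigma m+\operatorname{tr}\Sigma^2\le2|m|^2\sigma^2+\sigma^4.$$
Apply Chebyshev's inequality, treating $|m|\ge\sigma$ and $|m|<\sigma$ separately. This gives $|\hat\tau-|m||\le C_\alpha\sigma$ with probability at least $1-\alpha/4$.

It therefore suffices to show that $\sigma\le C_\epsilon\rho$ and that, with probability at least $1-\alpha/2$,
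$$c\tau-C_{\alpha,\epsilon}\ell\rho\le|m|\le C\tau+C_{\alpha,\epsilon}\ell\rho.\tag{B.1}$$

### B.2 Single-Scale Statistics

For $V=S_k$, Lemma 1 gives
$$|m-\Gamma_k\vartheta|+\sigma\lesssim k^{-s}+M^{1/4}\sqrt k/N.$$
If $(N^2/\sqrt M)^{1/(1+2s)}<N$, the right side has order $\rho_1$. Otherwise it has order $\rho_4$, and $\rho_4\le N^{-s}$. This is enough when $\rho_4\le\rho_3$. When $\rho_3<\rho_4$ and $k_0>\epsilon^2k_*$, use
$$N^{-s}\le C_\epsilon k_*^{-s}=C_\epsilon\max(\rho_2,\rho_3)\le C_\epsilon\rho.$$
In each case (B.1) follows from the eigenvalue bounds on $\Gamma_k$.

In setting (b), let $Q_{\mathcal C}$ be the residual projection in cube $\mathcal C$, and let $\Phi_{\mathcal C}$ have rows $\phi_i^\top$. Then
$$V=n^{-1}\sum_{\mathcal C}\Phi_{\mathcal C}^\top Q_{\mathcal C}Y_{\mathcal C},\qquad m=\Gamma\vartheta+u,\qquad\Gamma=n^{-1}E\sum_{\mathcal C}\Phi_{\mathcal C}^\top Q_{\mathcal C}\Phi_{\mathcal C}\preceq CI,$$
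where $u$ is the contribution of $b$. The residual vector of $b$ has length at most $C\sqrt{n_{\mathcal C}}\,N^{-s}$. So (A.1) gives $|u|\lesssim N^{-s}\le\rho_1$. Also $\|\Sigma\|\lesssim n^{-2}\sum En_{\mathcal C}^2\lesssim1/N$, so $\sigma\lesssim\rho_1$.

It remains to bound $\Gamma$ below. Region labels are independent given the covariates, so
$$v^\top\Gamma v\ge n^{-1}E\sum_iQ_{ii}\operatorname{Var}(v^\top\phi\mid X_i).$$
Fix interpolation nodes for the polynomial space inside the unit cube. Surround them by disjoint boxes so small that any choice of one point per box has uniformly bounded Lagrange polynomials. Rescale these boxes to each cube. Given a patient at $X_i$, other patients occupy all the boxes of that cube with probability at least $c$. Interpolation then provides a vector of bounded length, with $i$th entry one, that is orthogonal to all polynomials. On this event $Q_{ii}\ge c$. Hence $\Gamma\succeq cI$ by (A.1), and (B.1) holds.

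### B.3 Bounds Shared by the Multi-Scale Statistics

Here $\rho=\max(\rho_1,\rho_2,\rho_3)$ and $s<1/2$. The choice of $k_J$ gives
$$\eta_J\le\epsilon,\qquad\sqrt{k_J}/N\le\epsilon\rho_2,\qquad k_J^{-s}\lesssim\epsilon^{-2s}\rho,\qquad J\lesssim\log N.$$
In both settings $\operatorname{rank}P_j\le2\sum_{l\ge j}d_l\lesssim k_J/(\epsilon k_j)$. In setting (c), $\|H_j\|\le2\kappa^3$. Therefore
$$\sigma(V)\lesssim\rho_1+\sum_{j=1}^J\Big(\frac{k_J}{\epsilon k_j}\Big)^{1/4}\frac{\sqrt{k_j}}N\lesssim\rho_1+\rho_2.$$

Define $a_j\ge0$ by $a_j^2=\sup\{v^\top A_jv:\ |v|\le1,\ v\perp\mathcal E_j\}$. If $d_j=D$, then $a_j=0$. Otherwise Weyl's inequality gives
$$a_j^2\le\frac{\operatorname{tr}A_j}{d_j+1}+2\|\hat A_j-A_j\|.$$
Thus $Ea_j\lesssim(\epsilon k_j/k_J)^{1/2}+\eta_j^{1/2}$. Put $\Xi=k_J^{-s}+\sum_{j=1}^Ja_jk_j^{-s}$. Since $s<1/2$ and $\eta_j^{1/2}=\rho_1k_j^{1/4}$, geometric summation gives
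$$E\sum_ja_j\lesssim\sqrt\epsilon,\qquad E\Xi\lesssim k_J^{-s}+\rho_1\sum_{j=1}^Jk_j^{1/4-s}.\tag{B.2}$$
The last term is $O(\eta_J^{1/2}k_J^{-s})$ for $s<1/4$, $O(\rho_1)$ for $s>1/4$, and $J\rho_1$ for $s=1/4$. Hence $E\Xi\le C_\epsilon\rho$, with an extra factor $\log N$ at $s=1/4$.

Finally, let $m_j$ be the mean of $V_j$ given the training fold. Then (4.1) implies
$$m=m_J-\sum_{j=1}^J(I-P_j)(m_j-m_{j-1}).\tag{B.3}$$

### B.4 Known Pooled Distribution

Put $\bar y=b+\vartheta^\top\bar\phi$. By (3.2), $m_j=E(\phi Y)-\int\bar\phi\,\Pi_j\bar y\,dF$. The ranges of the $\Pi_j$ are nested. So, for a unit vector $v\perp\mathcal E_j$,
$$|v^\top(m_j-m_{j-1})|\le\|\Pi_jv^\top\bar\phi\|_2\,\|(\Pi_j-\Pi_{j-1})\bar y\|_2\lesssim a_j(k_j^{-s}+\tau).$$
By (B.3),
$$|m-\Gamma_J\vartheta|\le C\Xi+C\tau\sum_ja_j.$$
By (B.2) and Markov's inequality, we can choose $\epsilon$ so that $C\sum a_j\le\kappa^{-3}/2$ with probability at least $1-\alpha/4$. A second use of Markov's inequality, for $\Xi$, proves (B.1).

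### B.5 Unknown Pooled Distribution

We first control $H_j$. Let $Q$ project onto the discarded eigenspaces of $\hat\Gamma_j$. For a fixed vector $x$ and $y=\Gamma_j^{-1}x$,
$$Qx=Q(\Gamma_j-\hat\Gamma_j)y+\hat\Gamma_jQy,\qquad|y|\le\kappa^3|x|,\qquad|\hat\Gamma_jQy|\le\tfrac12\kappa^{-3}|Qy|.$$
Thus $q=\sup_{|x|\le1}E|Qx|$ satisfies $q\le C\eta_j+q/2$, so $q\lesssim\eta_j$. Since
$$H_j\Gamma_j\vartheta-\vartheta=H_j(\Gamma_j-\hat\Gamma_j)\vartheta-Q\vartheta,$$
we obtain
$$E\sum_{j=0}^J|H_j\Gamma_j\vartheta-\vartheta|\lesssim\epsilon\tau.\tag{B.4}$$

Next expand
$$(I-\Pi_i)b=\sum_{l=i+1}^J(\Pi_l-\Pi_{l-1})b+(I-\Pi_J)b.$$
For $l>i$, the function $w_i(\Pi_l-\Pi_{l-1})b$ lies in the range of $\Pi_l$ and has norm $O(k_l^{-s})$. So every vector $x$ satisfies
$$|x^\top u_i|\lesssim\sum_{l=i+1}^Jk_l^{-s}(x^\top A_lx)^{1/2}+k_J^{-s}|x|.$$
Let $v$ be a unit vector with $P_jv=0$, and let $i\in\{j-1,j\}$. As $H_i$ is symmetric, $x=H_iv$ is orthogonal to every $\mathcal E_l$ with $l\ge j$. Also $|x|\lesssim1$. Hence $|(I-P_j)H_iu_i|\lesssim\Xi$.

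Substituting $m_j=H_j\Gamma_j\vartheta+H_ju_j$ in (B.3) gives
$$|m-\vartheta|\lesssim(J+1)\Xi+\sum_{j=0}^J|H_j\Gamma_j\vartheta-\vartheta|.$$
For small $\epsilon$, (B.2), (B.4) and Markov's inequality prove (B.1). ∎

### B.6 Avoiding the Net

For independent centered symmetric $D\times D$ matrices $\Psi_i$, Theorem I of Tropp (2016) gives
$$E\Big\|\sum\Psi_i\Big\|\lesssim\Big\{\log(2D)\,\Big\|\sum E\Psi_i^2\Big\|\Big\}^{1/2}+\log(2D)\,\{E\max_i\|\Psi_i\|^2\}^{1/2}.$$
Apply this to the centered cube contributions of
$$\tilde A_j=n^{-2}\sum_{i\ne i'}K_j(X_i,X_{i'})\phi_i\phi_{i'}^\top.$$
By (A.2), $\|\sum E\Psi_i^2\|\lesssim\eta_j^2$. Each uncentered contribution has norm at most $C\eta_j^2n_{\mathcal C}^2$, and $E\max n_{\mathcal C}^4\lesssim\log^4N$. Since $\eta_j\le1$, we get $E\|\tilde A_j-A_j\|\lesssim\eta_j\log^3N$.

Now replace $\hat A_j$ by $\tilde A_j$ and $\epsilon$ by $\epsilon/\log^3N$. The first bound in (B.2) is unchanged. The additive error bounds grow by at most a fixed power of $\log N$, because $C_\epsilon$ is polynomial in $1/\epsilon$.

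## Web Appendix C: Estimated Censoring

Web Appendix B uses the outcomes only through the means and covariance bounds of $S_k$ and of the residual statistic in setting (b). Let $S$ denote either one. We show that using (3.1) preserves the covariance bound and changes the mean by $O(e^{-cN/M})$. Summed over $O(\log N)$ levels, this change is $O(\rho_1)$ under Assumption 2(ii).

Fix a region and an arm, and let $\Lambda=-\log G$, so that $\Lambda(t^*)\le\log\kappa$. The process $N^c$ has compensator $\int\mathcal Y\,d\Lambda$. Since $(1+x)^4-1\le15x$ on $[0,1]$,
$$E\hat\Omega(t)^4\le1+15\int_0^tE\hat\Omega(u)^4\,d\Lambda(u).$$
These moments are finite because $\hat\Omega$ is at most one plus the group size. Gronwall's inequality bounds them by a constant.

The process $\mathcal M(t)=\hat\Omega(t)\exp(-\int_0^tI[\mathcal Y>0]\,d\Lambda)$ solves
$$d\mathcal M=\mathcal M_-\,I[\mathcal Y>0]\,\mathcal Y^{-1}(dN^c-\mathcal Y\,d\Lambda).$$
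It is therefore a martingale with mean one. For $u\le t^*$, $\mathcal Y(u)$ is Poisson with mean at least $cN/M$. Hence $E(I[\mathcal Y>0]\mathcal Y^{-2})\lesssim(M/N)^2$. The Cauchy–Schwarz inequality gives
$$E\{\mathcal M(t)-1\}^2=E\int_0^t\mathcal M^2I[\mathcal Y>0]\mathcal Y^{-1}d\Lambda\lesssim M/N.$$
Moreover, $\hat\Omega=\mathcal M/G$ on $[0,t^*]$ unless $\mathcal Y(t^*)=0$, an event of probability at most $e^{-cN/M}$. Thus, uniformly in $t\le t^*$,
$$E(\hat\Omega-1/G)^2\lesssim M/N,\qquad|E\hat\Omega-1/G|\lesssim e^{-cN/M}.$$

Given the censoring fold, the modified outcome has regression function $\Delta_r(x)+e_r(x)$. The random functions $e_r$ are independent across regions. They satisfy
$$E\sup_xe_r(x)^2\lesssim M/N,\qquad\sup_x|Ee_r(x)|\lesssim e^{-cN/M}.$$

Fix a unit vector $v$. As $S$ is linear in the outcomes, the conditional mean of $v^\top S$ changes by $E_{X,R}\{h_v(R,X)e_R(X)\}$ for a fixed function $h_v$. For $S_k$, this function is $w_k(v^\top\phi-\Pi_kv^\top\bar\phi)$. For the residual statistic, it is the expected residual of $v^\top\phi$ for a patient at $(r,x)$. In both cases $Eh_v^2\lesssim1$.

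The change therefore has mean $O(e^{-cN/M})$. By independence and the Cauchy–Schwarz inequality, its variance is at most
$$C\,\frac MN\sum_rP(R=r)\,E\{h_v^2I[R=r]\}\lesssim\frac1N.$$
Finally, cubes remain independent given the censoring fold. The second moments of the modified outcomes, given covariates and regions, remain bounded. So (A.2) and the variance calculation in B.2 bound the expected conditional variance as before. This completes the proof of Theorem 1. ∎

## Web Appendix D: Proofs of Theorems 2 and 3

### D.1 Reductions

Let $y\in\{-1,1\}$ have conditional mean at most $1/2$ in absolute value given $(X,R)$. Set $T(1)=t^*(3+y)/4$, and let $T(0)$ be independent and uniform on $\{t^*/2,t^*\}$. Then $\Delta_R(X)=t^*E(y\mid X,R)/4$. Generate censoring from $G$ under Assumption 2(i), and take $T^c=2t^*$ under Assumption 2(ii).

The observed data are a fixed randomized function of $(X,R,y)$. It suffices to construct null and alternative mixtures for these variables whose total variation distance is at most $\alpha$. We use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

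We may assume that $M$ is even. For odd $M$, use the construction with $M-1$ regions and split one label at random. Our constructions then satisfy Assumption 3 because $\kappa\ge4$. Recentering the shifts adds a small constant to $b$ and multiplies $\tau^2$ by $1-M^{-2}$.

Throughout, $X$ is uniform. Pair the regions, and give the two members of each pair opposite random signs $\zeta_r$, independently across pairs. Write $\xi_i=\zeta_{R_i}$. For an independent copy $\zeta'$, put $t=M^{-1}\sum_r\zeta_r\zeta'_r$. Then
$$Ee^{xt}\le e^{x^2/M},\qquad Ee^{zt^2}\le(1-4z/M)^{-1/2}\quad(0\le z<M/4).\tag{D.1}$$
The first bound follows from $\cosh x\le e^{x^2/2}$. The second follows by integrating the first over a centered Gaussian $x$ with variance $2z$.

### D.2 The Bound $\rho_1$

Let $R$ be uniform and independent of $X$. Compare $E(y\mid X,R)=0$ with the mixture over $\zeta$ of $E(y\mid X,R)=\lambda\zeta_R$. By (D.1),
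$$1+\chi^2=E(1+\lambda^2t)^N\le\exp(N^2\lambda^4/M).$$
It suffices to take $\lambda$ to be a small multiple of $\rho_1$.

### D.3 Recruitment That Conceals a Regional Shift

We use bumps whose squares sum to one, together with a decomposition into components of nearby points. These two devices also appear in Aronow and Lopatto (2026).

Choose a smooth $\psi\ge0$, supported in $(-1,1)^p$, with $\sum_{z\in\mathbb Z^p}\psi(x-z)^2=1$. For real $k\ge N$ and independent fair signs $\varepsilon_z$, let
$$W(x)=\sum_z\varepsilon_z\psi(k^{1/p}x-z).$$
Then $EW(x)=0$, $EW(x)^2=1$ and $|W|\le2^{p/2}$. The Hölder norm of $W$ is $O(k^s)$.

Put $a=2^{-1-p/2}$ and $\lambda=c_0k^{-s}$, with $c_0$ a small constant. The alternative is
$$P(R=r\mid X=x)=\frac{1+a\zeta_rW(x)}M,\qquad E(y\mid X=x,R=r)=\lambda\{a\zeta_r-W(x)\}.\tag{D.2}$$
Every realization lies in the model and has $\tau=t^*a\lambda/4$.

Write $W_i=W(X_i)$. Given $X_i$, the density of $(R_i,y_i)$ relative to the uniform law is
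$$(1+a\xi_iW_i)\{1+\lambda y_i(a\xi_i-W_i)\}=\mu_i+\xi_i\nu_i,$$
where
$$\mu_i=1-(1-a^2)\lambda y_iW_i,\qquad\nu_i=a\{W_i+\lambda y_i(1-W_i^2)\}.$$
For small $c_0$, we have $\mu_i\in[1/2,3/2]$ and $|\nu_i|\le1$. Also $E_W\mu_i=1$ and $E_W\nu_i=0$.

Join two patients if their covariates are within $2k^{-1/p}$ in the maximum norm. Different components involve disjoint sets of signs $\varepsilon_z$. Given the covariates and $\zeta$, the mixture over $W$ therefore factors over components.

Counting spanning trees shows that the expected number of components of size $d\ge2$ is at most
$$\binom Nd d^{d-2}(4^p/k)^{d-1}\le Ne^d(4^pN/k)^{d-1}.$$
Let $C_0$ be a constant large enough for the component bounds below. Let $\mathcal Z$ be the sum of $C_0^d$ over components of size $d\ge2$. If $k/N$ exceeds a sufficiently large constant, then
$$E\mathcal Z\lesssim N^2/k.\tag{D.3}$$

### D.4 The Bound $\rho_2$

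Only $s<1/2$ needs proof, since otherwise $\rho_2\le\rho_1$. Fix $\zeta$. For the null, keep the recruitment law in (D.2) and give $y$ conditional mean zero.

On a component of size $d$, the null mixture density is $E_W\prod(1+a\xi_iW_i)\ge2^{-d}$. The alternative density differs from it by at most $\lambda C^d$, and the two agree when $d=1$. So a component of size $d\ge2$ has divergence at most $\lambda^2C_0^d$. Given the covariates,
$$1+\chi^2\le\exp(\lambda^2\mathcal Z).$$
Take $k=C_2N^{2/(1+2s)}$. By (D.3), $E(\lambda^2\mathcal Z)\lesssim1/C_2$. The covariates have the same law under both mixtures. Markov's inequality therefore makes the total variation distance at most $\alpha$ for large $C_2$. Here $\tau\asymp\rho_2$.

### D.5 The Bound $\min(\rho_3,\rho_4)$

Now average (D.2) over $\zeta$ as well. For the null, let $R$ be uniform and independent of $X$, and let
$$E(y\mid X,R)=-(1-a^2)\lambda W(X).$$

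Fix a component of size $d$. For a subset $\mathcal S$ of its patients, put
$$c_{\mathcal S}(y)=E_W\Big(\prod_{i\in\mathcal S}\nu_i\prod_{i\notin\mathcal S}\mu_i\Big).$$
The null density on the component is $c_\emptyset\ge2^{-d}$. Given $\zeta$, the alternative density is
$$f_\zeta=\sum_{\mathcal S}c_{\mathcal S}\prod_{i\in\mathcal S}\xi_i.$$
All coefficients satisfy $|c_{\mathcal S}|\le(3/2)^d$. Because $E_W\nu_i=0$,
$$|c_{\{i\}}|=\Big|E_W\,\nu_i\Big(\prod_{i'\ne i}\mu_{i'}-1\Big)\Big|\le\lambda C^d.$$
This coefficient vanishes when $d=1$.

Let $E_0$ denote expectation under independent uniform labels and outcomes, and put $\xi'_i=\zeta'_{R_i}$. Then $E_0\xi_i=E_0\xi'_i=0$ and $E_0\xi_i\xi'_i=t$. The coefficients do not depend on the labels, so
$$E_0\frac{f_\zeta f_{\zeta'}}{c_\emptyset}=1+\sum_{\mathcal S\ne\emptyset}t^{|\mathcal S|}E_0\frac{c_{\mathcal S}^2}{c_\emptyset}.$$
This quantity is nonnegative, and it equals one when $d=1$. For $d\ge2$, the coefficient of $t$ lies in $[0,\lambda^2C_0^d]$. Since $|t|\le1$, the higher powers contribute at most $t^2C_0^d$.

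The product over components is thus at most $\exp(ut+\mathcal Zt^2)$, where $u\in[0,\lambda^2\mathcal Z]$ depends only on the covariates. If $8\mathcal Z<M$, the Cauchy–Schwarz inequality and (D.1) give, conditionally on the covariates,
$$1+\chi^2\le\exp(2\lambda^4\mathcal Z^2/M)\,(1-8\mathcal Z/M)^{-1/4}.$$

Take
$$k=C_2\max\{N^2/M,\ (N^2/\sqrt M)^{1/(1+2s)}\}.$$
Then $k\ge C_2N$. By (D.3), both $\mathcal Z/M$ and $\lambda^2\mathcal Z/\sqrt M$ have expectation $O(1/C_2)$. For large $C_2$, the total variation distance is again at most $\alpha$. Here $\tau\asymp k^{-s}\asymp\min(\rho_3,\rho_4)$.

The largest of the bounds in D.2, D.4 and D.5 gives Theorem 2. ∎

### D.6 Proof of Theorem 3

Take $k=(N^2/\sqrt M)^{1/(1+2s)}$ and $\lambda=c_0k^{-s}=c_0\rho_4$. Call a patient isolated if no other covariate vector lies within $2k^{-1/p}$ in the maximum norm. Given $\mathcal D$ and $\zeta$, let the alternative have
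$$E(y\mid X=x,R=r)=\lambda\zeta_r-\lambda\sum_{i\text{ isolated}}\zeta_{R_i}\,\psi\{k^{1/p}(x-X_i)\}.$$
The bumps have disjoint supports, and $\psi(0)=1$. For small $c_0$, this law lies in the model and has $\tau=t^*\lambda/4$. Its mean is zero at isolated patients and $\lambda\zeta_{R_i}$ at the others. The null has mean zero everywhere.

Let $n_l$ count the non-isolated patients in the $l$th pair of regions, and put $\mathcal Q=\sum_l\binom{n_l}2$. Averaging over $\zeta$ gives
$$1+\chi^2=\prod_l\frac{(1+\lambda^2)^{n_l}+(1-\lambda^2)^{n_l}}2\le\exp(\lambda^4\mathcal Q),$$
where we used $\binom{n_l}{2j}\le\binom{n_l}2^j/j!$.

The total $n_+=\sum_ln_l$ depends only on the covariates and has mean at most $4^pN^2/k$. Also $E(\mathcal Q\mid X_1,\dots,X_N)\le n_+^2/M$. Two applications of Markov's inequality show that, with probability at least $1-\alpha$,
$$\lambda^4\mathcal Q\le C_\alpha\,\frac{\lambda^4N^4}{k^2M}=C_\alpha c_0^4.$$
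Choosing $c_0$ small completes the proof. ∎
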